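# When Does Schauder's Theorem Admit a Convergent Iterative Algorithm? A Classification in Separable Hilbert Spaces, with Consequences for Split Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $K$ be a nonempty closed convex subset of a separable real Hilbert space. We determine when one algorithm, which learns about a map only by evaluating it, can converge to a fixed point of every compact self-map of $K$. For continuous maps, this is possible if and only if $\dim K\le 1$. For $L$-Lipschitz maps with $L>1$, it is possible if and only if $K$ is boundedly compact. In the remaining cases, for every randomized algorithm there is a map on which even weak convergence to a fixed point has probability zero. When $K$ is a whole infinite-dimensional space, this map can be chosen to be a gradient, or else chosen so that exact resolvents do not help. Consequently, in infinite dimension, no algorithm based on evaluations and resolvents solves all split generalized equilibrium problems once an arbitrarily small violation of monotonicity is allowed. On the positive side, a viscosity-type algorithm with a self-adaptive parameter converges strongly for every compact map whose fixed point set is totally disconnected.

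**Keywords:** Schauder fixed point theorem; split generalized equilibrium problem; viscosity approximation; strong convergence; randomized algorithm

**MSC:** 47H10; 47J25; 65J15

## 1. Introduction

Let $H$ be a separable real Hilbert space and let $K\subseteq H$ be nonempty, closed and convex. The split feasibility problem of Censor and Elfving [1] asks for a point of $K$ whose image under a bounded linear operator lies in a second convex set. Reich et al. [2] allowed several output sets. The generalized equilibrium problem (GEP), which goes back to Blum and Oettli [3], asks for $z\in K$ with

$$\psi(z,y)+\varphi(z,y)\ge 0\qquad\forall\,y\in K.\tag{1}$$

Here $\psi$ is monotone, whereas $\varphi$ is instead upper semicontinuous in its first variable.

Asad et al. [4] combined these problems. For maximal monotone operators $\mathcal M,\mathcal M_i$ and bounded linear operators $A_i,B_j$, they sought a point of

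$$\Omega=\mathcal M^{-1}0\cap\bigcap_{i=1}^N A_i^{-1}(\mathcal M_i^{-1}0)\cap GEP(\psi,\varphi)\cap\bigcap_{j=1}^M B_j^{-1}\big(GEP(\psi_j,\varphi_j)\big),\tag{2}$$

and stated a strong convergence theorem for a self-adaptive version of the viscosity method [5]. Their hypotheses require no monotonicity of $\varphi$. Their proof, however, uses firm nonexpansiveness of the resolvent [4, Lemma 8], which holds when $\psi+\varphi$ is monotone but not in general.

The difference is substantial. For $T:K\to K$, the choice

$$\psi(x,y)=\langle x,y-x\rangle,\qquad \varphi(x,y)=-\langle Tx,y-x\rangle\tag{3}$$

turns (1) into $z=Tz$. A convergence theorem without monotonicity would therefore supply a convergent iteration for the theorems of Brouwer and Schauder, whose usual approximation proofs give only a convergent subsequence. We ask whether such an iteration exists at all.

Convergent iterations are known for compact nonexpansive maps [6] and for continuous self-maps of a compact interval [7]. In finite dimension, the homotopy method of Eaves [8] follows a path whose cluster points are fixed points.

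The known negative results concern other questions. Hirsch et al. [9] and Chen et al. [10, Theorem 2] limit what a bounded number of evaluations can achieve; see [11] for recent residual bounds for slightly expansive maps. Baigger [12], Brattka et al. [13] and Neumann [14] show that fixed points cannot always be computed to a prescribed accuracy. Obstructions of both kinds already occur in classes that do admit convergent iterations, such as Lipschitz maps in finite dimension. McMullen's impossibility theorem [15] concerns root finding by iteration of a single rational map. The algorithms considered here have unlimited memory and computing power, and need neither a rate nor a stopping rule.

The results are as follows.

1. A convergent algorithm for all continuous compact self-maps of $K$ exists exactly when $\dim K\le1$. For compact $L$-Lipschitz maps with $L>1$, one exists exactly when $K$ is boundedly compact. The answer is unchanged if only weak convergence with positive probability is required (Theorem 4). Thus, on an infinite-dimensional space, the constant $1$ in Krasnosel'skii's theorem [6] is sharp among all evaluation-based algorithms.
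2. On such a space, neither exact resolvents nor a gradient structure removes the obstruction (Theorem 2). In particular, no scheme based on evaluations and resolvents solves (2) under the hypotheses stated in [4] (Corollary 1).
3. One algorithm converges strongly for every compact map with a totally disconnected fixed point set (Theorem 1). Two nested limits suffice for every compact map (Corollary 3).

To our knowledge, the impossibility theorems and the classification are new. The positive results adapt classical continuation and search arguments, and no efficiency is claimed for them.

## 2. Preliminaries

A map is *compact* if it is continuous and has relatively compact range. The set $K$ is *boundedly compact* if its closed bounded subsets are compact. We write $P_C$ for the metric projection onto $C$, and $[r]_b=\min\{b,\max\{0,r\}\}$.

**Definition 1.** A *deterministic method* chooses its $k$-th query $y_k\in K$ as a function of the previous answers, receives the answer $Ty_k$, and outputs $x_k\in H$ as a function of the first $k$ answers. These functions are arbitrary. In a *randomized method*, they are Borel functions of the answers and of a seed $\omega$, uniformly distributed in $[0,1)$. A run *succeeds* if $\{x_k\}$ converges weakly to a fixed point of $T$.

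Methods with finitely many queries per iteration are included, by repeating outputs. We use the same terminology for other types of queries. The impossibility proofs also cover deterministic methods, for which all random variables below are constant.

**Assumption 1** ([4], Assumption 1)**.** The bifunctions $\psi,\varphi$ are nonnegative on the diagonal, and convex and lower semicontinuous in the second variable. The bifunction $\psi$ is monotone and upper hemicontinuous in the first variable, and $\varphi$ is upper semicontinuous in the first variable. A coercivity condition is also imposed. It holds if $K$ is bounded, or if $(\psi+\varphi)(x,y)/\|x\|\to-\infty$ as $\|x\|\to\infty$ for each $y$.

For $s>0$, the resolvent $Q_s(x)$ consists of the points $p\in K$ such that

$$\psi(p,y)+\varphi(p,y)+\tfrac1s\langle y-p,p-x\rangle\ge0\qquad\forall\, y\in K.$$

**Lemma 1** ([16])**.** *Let $\Pi$ be a nonempty finite-dimensional compact convex set and let $f:[0,N]\times\Pi\to\Pi$ be continuous. Then $\{(\tau,x):f(\tau,x)=x\}$ has a connected subset that meets both $\{0\}\times\Pi$ and $\{N\}\times\Pi$.*

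The next lemma is the usual search for the leftmost infinite branch of a tree. Let $X_{m,n}\subseteq K$, for $m\ge1$ and $n\ge0$, be finite ordered sets, each obtainable from finitely many evaluations of $T$. An *$m$-chain* is a finite or infinite sequence $c_0,c_1,\dots$ with

$$c_n\in X_{m,n},\qquad \|c_n-Tc_n\|\le m2^{-n},\qquad\|c_{n+1}-c_n\|\le m2^{-n}.$$

**Lemma 2.** *Let $T$ be continuous. Let $x_k$ be the last entry of the lexicographically least tuple $(m,c_0,\dots,c_k)$ in which $m\le k$ and $c_0,\dots,c_k$ is an $m$-chain; let $x_k$ be arbitrary if there is none. If an infinite $m_0$-chain exists for some $m_0$, then $\{x_k\}$ converges strongly to a fixed point.*

**Proof.** For $k\ge m_0$, the tuple exists and has $m\le m_0$. Truncating the tuple chosen at step $k+1$ gives an admissible tuple for step $k$. Hence $m$ is nondecreasing and eventually constant. Once $m,c_0,\dots,c_{n-1}$ are constant, $c_n$ is nondecreasing in a finite set, so it also becomes constant. From then on, $\|x_k-c_n\|\le 2m2^{-n}$. Thus $\{x_k\}$ is Cauchy, and $\|x_k-Tx_k\|\to0$. □

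## 3. Main Result

We first show what can be achieved for every compact map $T:K\to K$. Fix $u\in K$ and a dense sequence $\{a_j\}$ in $K$. For $1\le j\le n$, put

$$d_n(x)=\min_{l\le n}\|x-a_l\|,\qquad w_{j,n}(x)=\max\{0,\;d_n(x)+1/n-\|x-a_j\|\}.$$

With $\zeta_n=1/(n+1)$, define the continuous maps

$$S_0x=u,\qquad S_nx=\zeta_nu+(1-\zeta_n)\frac{\sum_{j\le n}w_{j,n}(x)\,Ta_j}{\sum_{j\le n}w_{j,n}(x)}.$$

The map $S_n$ takes values in $\Pi_n=\operatorname{conv}\{u,Ta_1,\dots,Ta_n\}$. Let $X_n$ be a finite $2^{-n}$-net contained in the compact set

$$\Sigma_n=\{x\in\Pi_{n+1}:x\in\operatorname{conv}\{S_nx,S_{n+1}x\}\},$$

with $u\in X_0$. The net $X_n$ can be chosen after $n+1$ evaluations. Form a graph with vertices $(n,x)$, $x\in X_n$. Two distinct vertices $(n,x)$ and $(n',x')$ are adjacent if $|n-n'|\le1$ and $\|x-x'\|\le2^{-n}+2^{-n'}$.

> **Algorithm 1:** Viscosity-type walk with a self-adaptive parameter.
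>
> **Step 0.** Set $(n_0,x_0)=(0,u)$ and $k=0$.
>
> **Step 1.** If $(n_k,x_k)$ has an unvisited neighbor, let $(n_{k+1},x_{k+1})$ be one.
>
> **Step 2.** Otherwise, let $(n_{k+1},x_{k+1})$ be the vertex from which $(n_k,x_k)$ was first entered.
>
> Increase $k$ by one and return to Step 1.

The viscosity parameter $\zeta_{n_k}$ may increase as well as decrease. This is the idea of Eaves's method [8], used here without prior knowledge of the range of $T$.

**Theorem 1.** *For every compact $T:K\to K$, Algorithm 1 generates a relatively compact sequence whose cluster points form a connected subset of $\operatorname{Fix}(T)$. If $\operatorname{Fix}(T)$ is totally disconnected, the sequence converges strongly to a fixed point.*

**Proof.** Interpolate the maps $S_n$ linearly to obtain $S_\tau$, $\tau\ge0$. Lemma 1 gives a connected set of solutions of $x=S_\tau x$ in $[0,N]\times\Pi_N$ that contains $(0,u)$ and reaches $\tau=N$. It is covered by the finitely many closed cells $[n,n+1]\times\overline B(x,2^{-n})$, where $n<N$ and $x\in X_n$. Distinct cells that intersect correspond to adjacent vertices. Hence the graph component of $(0,u)$ reaches level $N-1$. Since $N$ is arbitrary, this component is infinite.

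Algorithm 1 is a depth-first search of this component. It therefore never terminates, and it traverses each edge at most twice. Each level is finite, so $n_k\to\infty$ and $\|x_{k+1}-x_k\|\to0$. All iterates lie in the compact set $\overline{\operatorname{conv}}(\{u\}\cup T(K))$.

Suppose that $x_k\to x$ along a subsequence, and let $n\in\{n_k,n_k+1\}$. If $w_{j,n}(x_k)>0$, then

$$\|a_j-x\|\le2\|x_k-x\|+d_n(x)+1/n\to0 .$$

Thus $S_nx_k\to Tx$, and $x_k\in\Sigma_{n_k}$ gives $x=Tx$. Finally, a relatively compact sequence with vanishing steps has a connected cluster set. If that set is a point, the sequence converges. □

The counterexamples will be built by a resisting oracle, in the sense of [17].

**Definition 2.** Let $\mathcal Q$ be a Polish space of queries and put $Z_0=\emptyset$. At stage $n\ge1$, a *staged construction* receives a Borel measure $\mu_n$ on $\mathcal Q$ of mass at most one, together with signs $\sigma_1(n),\dots,\sigma_n(n)\in\{\pm1\}$. It then

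- chooses a Borel set $Z_n\supseteq Z_{n-1}$ with $\mu_n(\mathcal Q\setminus Z_n)\le2^{-n}$;
- permanently fixes the answers on $Z_n$, as a Borel function of the query;
- chooses a weakly sequentially continuous function $\chi_n:H\to\mathbb R$.

After all stages, it delivers an instance that agrees with all the fixed answers. The index $i$ *settles at* $\sigma$ if $\sigma_i(n)=\sigma$ for all large $n$. A point $x$ *obeys* $i$ if either $i$ does not settle, or $i$ settles at $\sigma$ and $\sigma\chi_i(x)\ge1$.

The next lemma adapts the measure argument of Jockusch and Soare [18] to convergence in the limit.

**Lemma 3.** *Fix a randomized method, a staged construction and intervals $G_1,G_2,\dots\subseteq[0,1)$. The measures and signs can be supplied so that, on the final instance,*

$$\mathbb P\big(G_i\cap\{x_k\text{ converges weakly to a point obeying }i\}\big)\le\tfrac23\,\mathbb P(G_i)\qquad\forall\, i.\tag{4}$$

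*If $\{G_i\}_{i\in I}$ contains all dyadic intervals, then weak convergence to a point obeying every $i\in I$ has probability zero.*

**Proof.** Before stage $n$, run the method with the answers already fixed, until it makes a query outside $Z_{n-1}$. Let $\nu_n\le\infty$ be the number of answered queries. The outputs $x_k$ with $k\le\nu_n$ coincide with those on the final instance, whatever happens at later stages.

Let $\mu_n$ be the distribution of the first unanswered query on the event $\{\nu_n<\infty\}$. Then $\nu_{n+1}\ge\nu_n$ and

$$\mathbb P(\nu_{n+1}=\nu_n<\infty)\le2^{-n}.$$

By the Borel–Cantelli lemma, $\nu_n\to\infty$ almost surely.

Enumerate the pairs $(N,\sigma)\in\mathbb N\times\{\pm1\}$. For $i<n$, set

$$E_n(i,N,\sigma)=\{\omega\in G_i:\ \sigma\chi_i(x_k)\le\tfrac12\text{ whenever }N\le k\le\min(\nu_n,n)\}.$$

Let $\sigma_i(n)$ be the sign in the first pair for which this event has probability at least $\mathbb P(G_i)/3$. Such a pair exists, since every $N>n$ qualifies. Put $\sigma_n(n)=1$. As $n\to\infty$, these events decrease, up to a null set, to

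$$E(i,N,\sigma)=\{\omega\in G_i:\ \sigma\chi_i(x_k)\le\tfrac12\text{ for all }k\ge N\}.$$

Suppose that some pair satisfies $\mathbb P(E(i,N,\sigma))\ge\mathbb P(G_i)/3$, and take the first one. It qualifies at every stage, whereas each earlier pair eventually ceases to qualify. So $i$ settles at $\sigma$. On $E(i,N,\sigma)$, no weak limit obeys $i$, and (4) follows.

Suppose that no such pair exists. The events $E(i,N,\sigma)$ increase with $N$, so for each sign their union has probability at most $\mathbb P(G_i)/3$. A convergent real sequence is eventually at most $1/2$ or eventually at least $-1/2$. Hence these two unions contain every seed in $G_i$ for which $\{x_k\}$ converges weakly. Again (4) follows.

The last assertion follows from (4) and the Lebesgue density theorem. □

Suppose that the implicit viscosity equation

$$p=(1-q)y+qTp\tag{5}$$

has a unique solution for each $(y,q)\in H\times[0,1)$. The *implicit query* $(y,q)$ returns $Tp$, and thereby also $p$. For $q=0$, it is an ordinary evaluation.

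**Theorem 2.** *Let $H=\ell^2$ and $\varepsilon>0$.*

*(i) For every randomized method using implicit queries, there is a compact $(1+\varepsilon)$-Lipschitz map $T:H\to H$ on which it succeeds with probability zero. For this map, (5) is always uniquely solvable and $\operatorname{Fix}(T)$ is convex. Moreover, $T$ is sequentially weak-to-norm continuous and takes values in*

$$\Delta=\Big\{x:\ x_j\ge0\ \ \forall j,\ \ \sum_j x_j\le1\Big\}.$$

*(ii) For every randomized method using values of $g$ and $\nabla g$, there is a $C^1$ function $g:H\to\mathbb R$ such that $T=\nabla g$ is compact and $(1+\varepsilon)$-Lipschitz, and the method succeeds with probability zero.*

In the proof, a chain of hidden coordinates, like those in [19], switches on successive corrections to a small drift. Each query at which the answers have been fixed sees only finitely many corrections. The fixed points depend on the sign of their infinite sum.

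**Proof.** We may assume $\varepsilon\le1$. Split the standard basis into two sequences $\{f_i\}$ and $\{e_j\}$. Put

$$t_i(x)=\langle x,f_i\rangle,\qquad b_i=2^{-i-1},\qquad\chi_i=2t_i/b_i-1.$$

Fix a smooth function $\theta:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$. The letter $c$ denotes constants depending only on $\theta$. The number $\eta\in(0,1/8]$ will be taken small in terms of $\varepsilon$.

*The stages.* For $i\le n$, let $N_i(n)$ count the sign changes in $\sigma_i(i),\dots,\sigma_i(n)$, and put

$$\lambda_{i,n}=\sigma_i(n)\big(\eta\,2^{-i-N_i(n)-3}\big)^3 .$$

For $n<i$, put $\lambda_{i,n}=0$. Define

$$D_{i,n}=\lambda_{i,n}-\lambda_{i,n-1},\qquad\delta_n=\Big(\sum_i|D_{i,n}|\Big)^{1/3}>0,\qquad\delta_0=1.$$

For each $i$, a geometric series gives $\sum_n|D_{i,n}|^{1/3}\le5\eta\,2^{-i-3}$. Subadditivity of the cube root then yields

$$\sum_{n\ge1}\delta_n\le\eta.\tag{6}$$

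The limit $\lambda_i=\sum_nD_{i,n}$ is nonzero with sign $\sigma$ if $i$ settles at $\sigma$. Otherwise it is zero.

Let $\mathcal Q=H\times[0,1)$ in part (i) and $\mathcal Q=H\times\{0\}$ in part (ii). By tightness of $\mu_n$, choose $Z_n$ compact. Take $\kappa_n\in(0,1]$ with $1-q\ge\kappa_n$ on $Z_n$, and set

$$\rho_n=\kappa_n\delta_n^2\delta_{n-1}^2.$$

An orthonormal sequence tends weakly to zero uniformly on compact sets. We can therefore choose a previously unused $v_n\in\{e_j\}$ such that $s_n=\langle\cdot,v_n\rangle$ satisfies $|s_n(y)|\le\rho_n/8$ on $Z_n$. Since the sets $Z_n$ increase,

$$|s_j(y)|\le\rho_j/8\qquad\text{for }(y,q)\in Z_n,\ j\ge n.\tag{7}$$

Put $\theta_0\equiv1$ and $\theta_n(x)=\theta(s_n(x)/\delta_n)$. By (6), the box

$$C=\Big\{\sum_n s_nv_n+\sum_i t_if_i:\ 0\le s_n\le\delta_n,\ 0\le t_i\le b_i\Big\}$$

is compact and contained in $\Delta$.

*Proof of (i).* Define

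$$Tx=P_C(x+Fx),\qquad Fx=\sum_{n\ge1}\Big(\rho_n\big(2\theta_{n-1}(x)-1\big)v_n+\theta_n(x)\sum_iD_{i,n}f_i\Big).$$

The $n$-th summand has norm and Lipschitz constant at most $c\delta_n$. Thus $T$ is compact and $(1+c\eta)$-Lipschitz. The projection $P_C$ acts coordinatewise, so each coordinate of $T$ is weakly sequentially continuous. Compactness of $C$ then gives sequential weak-to-norm continuity.

Write $w=Tp$ and $w_j=s_j(w)$. Equation (5) says that $p=(1-q)y+qw$, where $w\in C$ satisfies

$$w_j=\big[(1-q)s_j(y)+qw_j+\rho_j(2\theta_{j-1}(p)-1)\big]_{\delta_j},\tag{8}$$

$$t_i(w)=\Big[(1-q)t_i(y)+q\,t_i(w)+\sum_j\theta_j(p)D_{i,j}\Big]_{b_i}.\tag{9}$$

Among the unknowns, $\theta_{j-1}(p)$ involves only $w_{j-1}$. Hence (8) is a succession of scalar contraction equations, which determine $w_1,w_2,\dots$ uniquely. Each equation (9) is then a scalar contraction equation too. So (5) has exactly one solution, and its coordinates depend continuously on $(y,q)$.

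We check that the answers on $Z_n$ are fixed at stage $n$. By (8),

$$w_j>0\quad\Longrightarrow\quad w_j\le s_j(y)+\frac{\rho_j(2\theta_{j-1}(p)-1)}{1-q}.\tag{10}$$

Let $(y,q)\in Z_n$. Then (7) and (10) give

$$w_n\le\rho_n/8+\rho_n/\kappa_n\le2\delta_n^2\le\delta_n/4.$$

Therefore $s_n(p)\le\delta_n/4$ and $\theta_n(p)=0$. If $j>n$ and $\theta_{j-1}(p)=0$, the bound in (10) is negative. Hence $w_j=0$, and (7) gives $\theta_j(p)=0$. By induction, $w_j=0$ for all $j>n$ and $\theta_j(p)=0$ for all $j\ge n$. Equations (8) and (9) now determine the answer from the first $n$ stages alone. We have a staged construction.

Let $x$ be a fixed point. If $\theta_{n-1}(x)=1$, then $s_n(x)=[s_n(x)+\rho_n]_{\delta_n}$. This forces $s_n(x)=\delta_n$ and $\theta_n(x)=1$. Consequently,

$$\operatorname{Fix}(T)=\{x\in C:\ s_n(x)=\delta_n\ \ \forall n,\quad t_i(x)=[t_i(x)+\lambda_i]_{b_i}\ \ \forall i\}.\tag{11}$$

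The last condition means $t_i(x)=b_i$ if $\lambda_i>0$ and $t_i(x)=0$ if $\lambda_i<0$. It imposes nothing if $\lambda_i=0$. So $\operatorname{Fix}(T)$ is a face of $C$, and its points obey every index. Apply Lemma 3, with $\{G_i\}$ enumerating the dyadic intervals.

*Proof of (ii).* Put $a=\varepsilon/2$ and

$$g(x)=\sum_n\int_0^{s_n(x)}\big[(1+a)r-\rho_n/4\big]_{\delta_n}\,dr+\sum_i\int_0^{t_i(x)}[r]_{b_i}\,dr+\sum_n\Phi_n(x),$$

where

$$\Phi_n=\rho_n\theta_{n-1}\arctan s_n+\theta_n\sum_iD_{i,n}\arctan t_i .$$

The gradient of the first two sums acts coordinatewise, has values in $C$, and is $(1+a)$-Lipschitz. Each $\Phi_n$ depends on finitely many coordinates, and its value, gradient and Hessian are bounded by $c\delta_n$. Hence $g$ is $C^1$, and $\nabla g$ is compact and $(1+a+c\eta)$-Lipschitz.

By (7), the integrals involving $s_j$ and the terms $\Phi_j$, for $j>n$, vanish on $Z_n$ together with their gradients. Thus this is also a staged construction.

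Let $x=\nabla g(x)$, and suppose that $\theta_{n-1}(x)=1$. Omitting the argument $x$, we have

$$s_n=\big[(1+a)s_n-\rho_n/4\big]_{\delta_n}+\frac{\rho_n}{1+s_n^2}+R_n,\tag{12}$$

where

$$R_n=\delta_n^{-1}\theta'(s_n/\delta_n)\Big(\rho_{n+1}\arctan s_{n+1}+\sum_iD_{i,n}\arctan t_i\Big).$$

Here $R_n=0$ if $s_n\le\delta_n/4$. In all cases, $|R_n|\le c\eta\delta_n\le a\delta_n/4$ for small $\eta$.

If $s_n<0$, the right side of (12) is positive, which is impossible. If $0\le s_n\le\delta_n/2$, it is at least

$$s_n+(as_n+R_n)+\rho_n/4>s_n,$$

which is also impossible. Thus $s_n>\delta_n/2$. By induction, $\theta_n(x)=1$ for every $n$, and so

$$t_i-[t_i]_{b_i}=\frac{\lambda_i}{1+t_i^2}.$$

It follows that $t_i>b_i$ when $\lambda_i>0$ and $t_i<0$ when $\lambda_i<0$. Every fixed point obeys every index, and Lemma 3 applies. □

For merely continuous maps, two dimensions suffice. The proof uses the cross-shaped sets of Baigger [12] (see also [13]), and moves a zero along a path as one moves a pole in the proof of Runge's theorem.

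**Theorem 3.** *Let $D$ be a closed disc in the plane. For every randomized method using evaluations, there is a continuous map $T:D\to D$ on which it succeeds with probability zero.*

**Proof.** Take $D=\{z\in\mathbb C:|z|\le3\}$. We construct nondegenerate closed intervals $J_w$, indexed by finite words of signs, starting with $J_\emptyset=[-1,1]$. Write

$$Y_n=\bigcup_{|w|=n}J_w,\qquad\Gamma_n=\{z:\operatorname{Re}z\in Y_n\text{ or }\operatorname{Im}z\in Y_n\}.$$

*The stages.* At stage $n$, choose two disjoint intervals $J_{w+},J_{w-}$ in the interior of each $J_w$ with $|w|=n-1$. Center them at points that are not atoms of either marginal of $\mu_n$, and make them so short that $\mu_n(\Gamma_n)\le2^{-n}$. Put $Z_n=D\setminus\Gamma_n$.

Choose a continuous function $c_n:\mathbb R\to[-1,1]$ that equals the last sign of $w$ on each $J_w$ with $|w|=n$. Set $\chi_n(z)=c_n(\operatorname{Re}z)$ for odd $n$ and $\chi_n(z)=c_n(\operatorname{Im}z)$ for even $n$.

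Let $r_n$ be the midpoint of $J_{\sigma_1(n)\cdots\sigma_n(n)}$, let $r_0=0$, and let $p_n=(r_n,r_n)$. Join $p_{n-1}$ to $p_n$ by the path $\gamma_n$ that runs first horizontally and then vertically. It lies in the open set

$$O_n=(-1,1)^2\cap\operatorname{int}\Gamma_{n-1}.$$

Let $\Lambda$ be the set of all cluster points of sequences $z_n\in\gamma_n$. It is closed and contained in every $\Gamma_n$. We construct a map with fixed point set $\Lambda$.

*The direction of the displacement.* Choose a continuous function $\beta_n:\mathbb C\to[0,1]$ that equals $1$ near $\gamma_n$, with support in $O_n$ and within distance $2^{-n}$ of $\gamma_n$. Every loop avoiding $\gamma_n$ has equal winding numbers about $p_{n-1}$ and $p_n$. Hence $(z-p_n)/(z-p_{n-1})$ has a continuous logarithm $\ell_n$ on $\mathbb C\setminus\gamma_n$. Define

$$h_0=0,\qquad h_n=h_{n-1}-(1-\beta_n)\ell_n,\qquad W_n(z)=(z-p_n)e^{h_n(z)},$$

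where $(1-\beta_n)\ell_n$ is extended by zero on $\gamma_n$. The function $W_n$ is continuous, vanishes only at $p_n$, and equals $W_{n-1}$ wherever $\beta_n=0$.

Every point outside $\Lambda$ has a neighborhood meeting only finitely many of the supports of the $\beta_n$. On this neighborhood, $W_n$ is eventually independent of $n$ and has no zero. Thus

$$U=\lim_nW_n/|W_n|$$

is continuous on $\mathbb C\setminus\Lambda$. It equals $W_n/|W_n|$ outside $\Gamma_n$, and $z/|z|$ outside $[-1,1]^2$.

*The length of the displacement.* Put

$$m_0=1,\qquad m_n=\min\{m_{n-1},\,2^{-n}+\operatorname{dist}(\cdot,\gamma_n)\}.$$

These decreasing $1$-Lipschitz functions converge uniformly on $D$ to a function $m_\infty$ whose zero set is $\Lambda$. At stage $n$, choose a continuous $\alpha_n:\mathbb C\to[0,1]$ equal to $1$ on $\Gamma_n$ and to $0$ outside $\Gamma_{n-1}$. The series in

$$m=1-\sum_{n\ge1}\alpha_n\,(m_{n-1}-m_n)$$

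converges uniformly on $D$, because its tails are bounded by $m_n-m_\infty$. We have $m_\infty\le m\le1$, and $m=m_\infty$ on $\bigcap_n\Gamma_n$. Hence $m$ is continuous and has zero set $\Lambda$.

*The map.* Define $Tz=z-m(z)U(z)$ outside $\Lambda$, and $Tz=z$ on $\Lambda$. Then $T$ is continuous and $\operatorname{Fix}(T)=\Lambda$. In $[-1,1]^2$ we have $|Tz|\le\sqrt2+1$, and elsewhere $|Tz|\le|z|$. Thus $T(D)\subseteq D$. Outside $\Gamma_n$, both $m$ and $U$ are determined by the first $n$ stages, so this is a staged construction.

For $n\ge i$, we have $c_i(r_n)=\sigma_i(n)$. Therefore, if $i$ settles at $\sigma$, every cluster point $r$ of $\{r_n\}$ satisfies $c_i(r)=\sigma$. By the shape of the paths, the real or the imaginary part of each point of $\Lambda$ is such a cluster point. Every fixed point thus obeys all odd indices or all even indices.

Apply Lemma 3, with both $\{G_{2i-1}\}$ and $\{G_{2i}\}$ enumerating the dyadic intervals. The event of success is contained in the union of two null events. □

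We can now state the classification. Let $\mathcal T_L(K)$ be the class of compact $L$-Lipschitz self-maps of $K$, and let $\mathcal T_\infty(K)$ be the class of all compact self-maps. For $L\le1$, the iteration $x_{k+1}=(x_k+Tx_k)/2$ converges strongly to a fixed point, whatever $K$ is [6].

**Theorem 4.** *Let $K$ be a nonempty closed convex subset of a separable real Hilbert space, and let $1<L\le\infty$. For methods using evaluations, the following are equivalent:*

*(a) Some deterministic method converges strongly to a fixed point of every $T\in\mathcal T_L(K)$.*

*(b) Some randomized method succeeds with positive probability on every $T\in\mathcal T_L(K)$.*

*(c) Either $L<\infty$ and $K$ is boundedly compact, or $L=\infty$ and $\dim K\le1$.*

**Proof.** Assume (c), with $L<\infty$. Let $X_{m,n}$ be a finite $2^{-n}$-net of $K\cap\overline B(0,m)$. By Schauder's theorem, $T$ has a fixed point $z$. For $m\ge\max\{\|z\|,L+1\}$, points $c_n\in X_{m,n}$ with $\|c_n-z\|\le2^{-n}$ form an infinite $m$-chain. Lemma 2 applies.

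If $\dim K\le1$, identify $K$ with an interval. Since $T$ has bounded range, the points $a=P_K(-n)$ and $b=P_K(n)$ satisfy $Ta\ge a$ and $Tb\le b$ for large $n$. Search for such an $n$ and then bisect. Both methods are Borel, so (c) implies (a) and (b).

Now assume that (c) fails. If $L=\infty$, then $K$ contains a planar disc $D$. A method for the maps $T\circ P_D$ gives a method on $D$, by projecting queries and outputs onto $D$. This preserves success, because $P_D$ factors through the orthogonal projection onto the plane of $D$. Theorem 3 excludes (a) and (b).

If $L<\infty$, then $K$ contains a bounded sequence with no convergent subsequence. After extraction, it has the form $\bar x+u_n$, where $\bar x\in K$, $u_n\rightharpoonup0$ and $\|u_n\|\to r>0$. Given $\varepsilon\in(0,1)$, extract further so that the Gram matrix of $\{u_n/r\}$ is within $\varepsilon$ of the identity in Hilbert–Schmidt norm. The operator $V:\ell^2\to H$, $V\xi=\sum_n\xi_nu_n$, then has the left inverse $V^\dagger=(V^*V)^{-1}V^*$, and

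$$\|V\|\,\|V^\dagger\|\le\sqrt{(1+\varepsilon)/(1-\varepsilon)}.$$

For $T$ as in Theorem 2(i), set

$$\widetilde Tx=\bar x+VT\big(V^\dagger(x-\bar x)\big).$$

Since $K$ is closed and convex, $\bar x+V\Delta\subseteq K$. Thus $\widetilde T\in\mathcal T_L(K)$ for small $\varepsilon$, and $\operatorname{Fix}(\widetilde T)=\bar x+V\operatorname{Fix}(T)$. Any method for $\widetilde T$ can be simulated with evaluations of $T$, and replacing its outputs by $V^\dagger(x_k-\bar x)$ preserves success. Theorem 2(i) excludes (a) and (b). □

## 4. Consequences

We first return to problems (1) and (2).

**Corollary 1.** *Let $H$ be infinite-dimensional, let $K=H$, and let $\varepsilon>0$. Consider any randomized method that queries the functions $\psi(x,\cdot)$ and $\varphi(x,\cdot)$ and the resolvents $Q_s(x)$, at arbitrary $x\in H$ and $s>0$. There are bifunctions satisfying Assumption 1 such that:*

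*(i) $\psi$ is strongly monotone, $\varphi(\cdot,y)$ is weakly sequentially continuous, and*

$$(\psi+\varphi)(x,y)+(\psi+\varphi)(y,x)\le\varepsilon\|x-y\|^2;$$

*(ii) every $Q_s$ is single-valued, and $GEP(\psi,\varphi)$ is nonempty, compact and convex;*

*(iii) the method converges weakly to a solution with probability zero.*

**Proof.** Use (3) with the map of Theorem 2(i). The resolvent equation is (5) with $q=s/(1+s)$, so every permitted query can be answered by an implicit query. The left side of the inequality in (i) equals $\langle Tx-Ty,x-y\rangle-\|x-y\|^2$, which is at most $\varepsilon\|x-y\|^2$. Coercivity holds because $T$ is bounded. The remaining claims follow from Theorem 2(i). □

Taking all other constraints in (2) to be trivial gives $\Omega=GEP(\psi,\varphi)$. Therefore [4, Theorem 1] needs an additional hypothesis, such as monotonicity of the sums of bifunctions. No change of step sizes, inertial terms or viscosity terms can replace it.

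**Corollary 2.** *If condition (c) of Theorem 4 fails, then for every countable family of randomized methods there is one $T\in\mathcal T_L(K)$ on which all of them succeed with probability zero.*

**Proof.** Apply Theorem 4 to the method that runs the $j$-th member with probability $2^{-j}$. □

The next result determines the solvability complexity index [20] of the problem, that is, the least number of nested limits needed to solve it. The extraction of a cluster point by two limits is known in computable analysis [21].

**Corollary 3.** *There is a rule producing points $x_{l,k}$, each from finitely many evaluations, such that $\lim_l\lim_kx_{l,k}$ exists in norm and is a fixed point for every compact $T:K\to K$. Thus exactly two limits are needed whenever condition (c) of Theorem 4 fails.*

**Proof.** Let $\{x_j\}$ come from Algorithm 1. Call $(j_1,\dots,j_l)$ admissible if some $j\ge l$ satisfies $\|x_j-x_{j_n}\|<2^{-n}$ for all $n\le l$. For $k\ge l$, take the lexicographically least admissible tuple with all indices, including $j$, at most $k$. Put $x_{l,k}=x_{j_l}$. For large $k$, this tuple is the least admissible one without that bound, so $y_l=\lim_kx_{l,k}$ exists.

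Suppose that the first $n-1$ entries of these least tuples are constant for large $l$. Truncation preserves admissibility, so the $n$-th entry is then nondecreasing in $l$. Infinitely many $x_j$ lie in the first $n-1$ balls. By relative compactness, infinitely many of these lie at distance less than $2^{-n}$ from a single $x_{j'}$. Hence the $n$-th entry is at most $j'$, and it also becomes constant.

It follows that $\{y_l\}$ is Cauchy. Each $y_l$ is within $2^{-l}$ of some $x_j$ with $j\ge l$, so its limit is a cluster point of $\{x_j\}$. By Theorem 1, it is a fixed point. A single limit is excluded by Theorem 4. □

The maps in Theorem 2 cannot in general be made Fréchet differentiable, even at one fixed point.

**Corollary 4.** *One deterministic method using evaluations converges strongly to a fixed point of every compact $T:H\to H$ that is Fréchet differentiable at some fixed point $z$.*

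**Proof.** As $r\downarrow0$, the compact maps $d\mapsto(T(z+rd)-z)/r$ converge uniformly on the unit ball to $T'(z)$, which is therefore a compact operator. Considering separately sequences with $r\to0$ and with $r$ bounded away from zero shows that

$$R=\{(z-Tx)/r:\ 0<r\le1,\ \|x-z\|\le r\}$$

is relatively compact. Let $\{a_j\}$ be dense in $H$, and set

$$X_{m,0}=\{a_1,\dots,a_m\},\qquad X_{m,n+1}=T(X_{m,n})+2^{-n}X_{m,0}.$$

For large $m$, every point of $R\cup\{z\}$ is within $1/2$ of $X_{m,0}$. Induction gives $c_n\in X_{m,n}$ with $\|c_n-z\|\le2^{-n}$. Since $R$ is bounded, these points form an infinite $m$-chain for large $m$. Apply Lemma 2. □

## 5. Analytical Discussion

Two examples indicate the scope of the results.

**Example 1.** *(Finite-dimensional)* Two players choose points $x,y$ in a planar disc $D$. Their losses are $\|x-y\|^2$ and $\|y-Tx\|^2$, where $T:D\to D$ is continuous. Each loss is a strongly convex quadratic in the player's own variable. The Nash equilibria are the pairs $(z,z)$ with $z=Tz$.

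Every query for a loss or a best response can be answered with one evaluation of $T$. By Theorem 3, for every randomized procedure using such queries, there is a game of this form on which it converges to an equilibrium with probability zero. This holds even if the players share all their observations.

**Example 2.** *(Infinite-dimensional)* In the proof of Theorem 2(i), impose $t_i=0$ for $i\ge2$ in the definition of $C$, and take $G_1=[0,1)$. The construction is still staged. As in (11), $\operatorname{Fix}(T)$ is a point or a segment, and all its points obey the index $1$. For a deterministic method, the probability in (4) is $0$ or $1$, so it is $0$. Hence Theorem 1 cannot be extended, by any deterministic method, to maps whose fixed point set is a point or a segment.

Now add one output set, with

$$B_1x=\langle x,f_1\rangle,\qquad K_1=[0,\tfrac14],\qquad\psi_1=0,\qquad\varphi_1(r,r')=\varepsilon(\tfrac14-r)(r'-r).$$

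These data satisfy Assumption 1, and $GEP(\psi_1,\varphi_1)=\{0,\tfrac14\}$. Since $b_1=1/4$, the set

$$\Omega=\operatorname{Fix}(T)\cap B_1^{-1}\{0,\tfrac14\}$$

has one or two points. The added data do not depend on the construction, so they give a method no information about $T$. Thus no deterministic method solves all these split problems. For problem (3) alone, with $T$ compact, finiteness of the solution set is enough for convergence by Theorem 1. With one additional scalar output it is no longer enough.

## 6. Conclusions

We have classified the closed convex subsets of a separable Hilbert space on which Schauder's theorem admits a convergent evaluation-based algorithm. They are all such sets for nonexpansive maps, the boundedly compact sets for any Lipschitz constant greater than one, and the sets of dimension at most one for continuous maps. Outside these cases, randomization does not help and a second limit is necessary. A convergence theorem for nonmonotone split equilibrium problems must therefore use structure beyond Assumption 1 and the existence of a solution. The corresponding Lipschitz threshold in a general Banach space is not determined here.
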